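# GENERIC REGULARITY OF MINIMAX PROBLEMS WITH A PRESCRIBED ACTIVE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems $\max\{f_1(x),\dots,f_m(x)\}\to\min$, $x\in R^n$, with continuously differentiable data and a fixed coercive lower bound. No convexity is required. Among the problems which have a minimizer with a given active set, an open dense subset consists of regular problems with that same active set. We also measure this subset when all $m\le n+1$ functions are active and their gradients are locally Lipschitz. A perturbation of size $r$ then produces a $C^1$-ball of regular problems of radius $cr^{7/2}$, where $c$ depends only on $m$ and on bounds for the gradients and their Lipschitz constants. For $m\ge4$ the exponent $7/2$ in this uniform estimate is optimal. If all the functions are convex, the optimal exponent is $3$ for $m\ge 3$ and $2$ for $m=2$.

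*Mathematics subject classification:* 49J35, 54E52, 90C31.

*Key words and phrases:* Active set, generic property, minimax problem, strict complementarity.

## 1. Introduction

The maximum of several smooth functions is expected to be nondifferentiable at a minimizer where more than one of them is active. Zaslavski [11] justified this expectation for two functions $f,g$, with $f$ convex, as a partial answer to a question of Rubinov. He considered the pairs for which $f=g$ at some minimizer of $\max\{f,g\}$. Within this class, he proved that the pairs having a minimizer with $f=g$ and $\nabla f=\nabla g$ form a closed nowhere dense set. In the present paper we treat the problems

$$\max\{f_1(x),\dots,f_m(x)\}\to\min,\quad x\in R^n .$$

We remove the convexity assumption and allow any number of functions and any active set. We replace the inequality of two gradients by full regularity of the minimizer, and we estimate the size of the resulting sets of regular problems.

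Genericity of regular solutions in a whole space of problems is classical. See [10, 7] for smooth problems and [2] for semialgebraic ones. These results allow the perturbation to change the active set of the global minimizer. They do not give a relative statement such as that of [11], because an open dense subset of a space need not be dense in a given subclass. Degeneracy can indeed persist in restricted families; see the example of a Pareto set in [4]. Radii of stability for linear independence of constraint gradients are studied in [5]. We know of no earlier estimate of such a radius at a global minimizer whose active set has to be preserved.

Fix integers $n\ge1$, $m\ge2$ and let $k\in\{1,2,\dots,\infty\}$. We write $(x,y)$ and $|x|$ for the Euclidean scalar product and norm, and $B(x,T)$ for a closed ball. Put $N=\{1,\dots,m\}$ and fix a set $J\subset N$, possibly empty. Let $\phi:R^n\to R^1$ be bounded from below, with $\phi(x)\to\infty$ as $|x|\to\infty$. For $f=(f_1,\dots,f_m)$ put

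$$\hat f(x)=\max_{i\in N}f_i(x),\qquad A(f,x)=\{i\in N: f_i(x)=\hat f(x)\}.$$

Let $\mathscr M$ consist of all $f$ such that every $f_i$ belongs to $C^k(R^n)$, $f_i$ is convex for $i\in J$, and $\hat f\ge\phi$.

The *weak topology* of $\mathscr M$ is that of uniform convergence, on bounded sets, of each derivative of order at most $k$. It is metrizable. In the *strong topology* the convergence is required to be uniform on $R^n$ for the components $f_i$ with $i\notin J$. For $m=2$ and $J=\{1\}$ these are the space and the topologies of [11].

A *minimizer* of $f$ is a point of global minimum of $\hat f$. A *multiplier* at $x$ is a vector $\mu\in R^m$ such that

$$\mu_i\ge0,\quad \sum_i\mu_i=1,\quad \mu_i=0\ \text{ for } i\notin A(f,x),\quad \sum_i\mu_i\nabla f_i(x)=0. \tag{1.1}$$

For $C^1$ functions a multiplier exists at every point of local minimum of $\hat f$ [1].

For a nonempty set $I\subset N$ let $\mathscr M_I$ be the set of $f\in\mathscr M$ which have a minimizer $z$ with $A(f,z)=I$. We call $f$ *$I$-regular* if at every minimizer $z$ the following conditions hold:

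(R1) $A(f,z)=I$, and there is a multiplier with $\mu_i>0$ for all $i\in I$;

(R2) any $\min\{|I|,n+1\}$ of the vectors $\nabla f_i(z)$, $i\in I$, are affinely independent.

Let $\mathscr M_0$ be the union of the sets $\mathscr M_I$ with $|I|\ge2$. Let $G$ be the set of $f\in\mathscr M$ which have a minimizer at which two active components have equal gradients. The following fact is a routine extension of [11, Proposition 1.1].

**PROPOSITION 1.1.** *The sets $\mathscr M_0$ and $G$ are weakly closed in $\mathscr M$.*

Our first main result holds for all $n,m,k$ and $J$.

**THEOREM 1.1.** *For every nonempty $I\subset N$ there is a set $\mathscr U_I\subset\mathscr M_I$ which is weakly open and strongly dense in $\mathscr M_I$ and has the following properties.*

(i) *Every $f\in\mathscr U_I$ is $I$-regular.*

(ii) *If $k\ge2$ or $|I|\ge n+1$, then every $f\in\mathscr U_I$ has a unique minimizer $z$. If $k\ge2$, then for every multiplier $\mu$ at $z$*

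$$\sum_{i\in I}\mu_i\nabla^2f_i(z)\ \text{ is positive definite on }\ \{d:(\nabla f_i(z),d)=0,\ i\in I\}. \tag{1.2}$$

(iii) *If $|I|\le n+1$, then $\mathscr U_I$ is weakly open in the whole space $\mathscr M$.*

The sets $\mathscr M_I$ cover $\mathscr M$, and no $I$-regular problem lies in $G$. Hence Proposition 1.1 and Theorem 1.1 give the following statement.

**COROLLARY 1.1.** *The set $\mathscr M\setminus G$ is weakly open and strongly dense in $\mathscr M$. The set $\mathscr M_0\setminus G$ is weakly open and strongly dense in $\mathscr M_0$.*

Theorems 1.1 and 1.2 of [11] are the cases $m=2$, $J=\{1\}$ and $m=2$, $J=\{1,2\}$ of this corollary.

We next make Theorem 1.1(iii) quantitative for $I=N$. Let $L\ge1$. A triple $(f,\bar x,T)$ is called *$L$-admissible* if:

- $f\in\mathscr M$, and $\bar x$ is a minimizer of $f$ with $A(f,\bar x)=N$;
- $T\ge1$, and $\phi>\hat f(\bar x)+1$ outside the ball $D=B(\bar x,T)$;
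- for each $i$, $|\nabla f_i(\bar x)|\le L$ and $\nabla f_i$ is $L$-Lipschitz on $D$.

If $k\ge2$, every $f\in\mathscr M_N$ is part of such a triple for some $L$. For $l=1,2$ we denote by $\|e\|_{l,D}$ the maximum on $D$ of the operator norms of the derivatives of orders $0,\dots,l$ of the components of $e$.

**THEOREM 1.2.** *Let $m\le n+1$ and $L\ge1$. Put*

$$p=7/2\ \text{ if } J\ne N,\qquad p=3\ \text{ if } J=N,\ m\ge3,\qquad p=2\ \text{ if } J=N,\ m=2 .$$

*There are $c,r_0>0$, depending only on $m$ and $L$, such that the following holds. For every $L$-admissible triple $(f,\bar x,T)$ and every $r\in(0,r_0]$ there are nonnegative polynomials*

$$q_i(x)=\alpha_i+(\beta_i,x-\bar x)+\gamma|x-\bar x|^2,\qquad \alpha_i,\ |\beta_i|,\ \gamma\in[0,r],$$

*such that $f+q\in\mathscr M$ and every $h\in\mathscr M$ with $\|h-f-q\|_{1,D}\le cr^p$ is $N$-regular.*

The constants do not depend on the dimension. The next theorem shows when the exponents cannot be lowered, even if arbitrary $C^2$ perturbations are allowed in place of $q$.

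**THEOREM 1.3.** *Let $m\le n+1$, and suppose that one of the following holds:*

(a) *$m\ge4$, $1,2\notin J$ and $p=7/2$;*

(b) *$m\ge3$ and $p=3$;*

(c) *$m=2$ and $p=2$.*

*For a suitable $\phi$ there are $L,C,r_1>0$ such that for each $r\in(0,r_1]$ there is an $L$-admissible triple $(f,0,3)$, with $f$ of class $C^\infty$, which has the following property. If $g\in\mathscr M$ is of class $C^2$ and $\|g-f\|_{2,D}\le r$, then at least one of the problems*

$$g,\qquad g+(0,Cr^p,0,\dots,0)$$

*does not belong to $\mathscr M_N$. In cases* (b) *and* (c) *the components of $f$ are convex and independent of $r$.*

Thus Theorem 1.2 is sharp for convex problems, and also when $m\ge4$ and at least two components are free of the convexity constraint. In the latter case the example depends on $r$, so sharpness refers to the estimate which is uniform over $L$-admissible triples. We do not determine the optimal exponent in the remaining cases.

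From [11] we take the use of constant, linear and quadratic perturbations. There, convexity guarantees that the minimizer survives a linear perturbation. We obtain this guarantee from a quadratic lower support of the optimal value, regarded as a function of constant shifts of the data. Such supports come from Rockafellar's theory of augmented Lagrangians [8, 9], and we produce them by a barrier method (cf. [3]). The first step of the proof of Theorem 1.2 adapts Henig's enlargement of the ordering cone [6]. The exponent $7/2$ comes from the particular barrier (3.1) and from the weighted estimate in Lemma 3.3.

## 2. Proof of Proposition 1.1

Let $h^\nu\to f$ weakly in $\mathscr M$, and let $z_\nu$ be a minimizer of $h^\nu$. Since $\phi(z_\nu)\le\hat h^\nu(0)$, the sequence $\{z_\nu\}$ is bounded. Passing to the limit in $\hat h^\nu(z_\nu)\le\hat h^\nu(x)$, we obtain

$$\{z_\nu\}\ \text{ is bounded, and its cluster points are minimizers of } f. \tag{2.1}$$

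If $h^\nu\in\mathscr M_0$, choose $z_\nu$ with two active indices. If $h^\nu\in G$, choose these so that the two gradients also agree. Along a subsequence the two indices $i\neq j$ are fixed and $z_\nu\to z$. Then $z$ is a minimizer of $f$ and $i,j\in A(f,z)$. In the second case we also have $\nabla f_i(z)=\nabla f_j(z)$. This proves the proposition. ∎

## 3. Auxiliary results

For $s>0$ define

$$\pi(t)=s^4/t-s^{3/2}t^{1/2},\qquad t>0. \tag{3.1}$$

**LEMMA 3.1.** *Let $D\subset R^n$ be a closed ball, let $I\subset N$ be nonempty, and let $u_i\in C^1(R^n)$, $i\in I$. With all sums and maxima taken over $I$, the function*

$$\Psi(x,w)=\max_i\{u_i(x)+w_i\}+\sum_i\pi(w_i)$$

*attains its minimum on $D\times(0,\infty)^I$ at some point $(z,w)$. The number $u_i(z)+w_i$ does not depend on $i$, and the positive numbers*

$$\lambda_i=-\pi'(w_i)=s^4w_i^{-2}+\tfrac12s^{3/2}w_i^{-1/2} \tag{3.2}$$

*have sum $1$.*

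*Suppose further that $\gamma>0$ and $b_i\in R^n$ satisfy $16\sum_i|b_i|^2/w_i\le\gamma$. Put $\bar b=\sum_i\lambda_ib_i$ and*

$$g_i(x)=u_i(x)-u_i(z)+(b_i-\bar b,x-z)+2\gamma|x-z|^2. \tag{3.3}$$

*Then for all $x\in D$ and $\delta\in R^I$*

$$\max_i\{g_i(x)+\delta_i\}\ge\sum_i\lambda_i\delta_i-16\sum_i\delta_i^2/w_i+\gamma|x-z|^2. \tag{3.4}$$

*If $z$ is interior to $D$, then $\sum_i\lambda_i\nabla g_i(z)=0$. If in addition the $u_i$ are of class $C^2$, then* (1.2) *holds for $g$ and $\lambda$.*

*Proof.* The function $\Psi$ tends to infinity, uniformly in $x\in D$, as $\max w_i\to\infty$ or $\min w_i\to0$. Hence the minimum is attained. If $u_i(z)+w_i$ were below the maximum for some $i$, a small increase of $w_i$ would decrease $\Psi$, because $\pi$ is strictly decreasing. Differentiating $\Psi(z,w+t(1,\dots,1))$ at $t=0$ gives $\sum\lambda_i=1$.

We claim that for all $x\in D$ and $\delta\in R^I$

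$$\max_i\{u_i(x)-u_i(z)+\delta_i\}\ge\sum_i\lambda_i\delta_i-8\sum_i\delta_i^2/w_i. \tag{3.5}$$

For $t\ge w_i/2$ we have $\pi''(t)\le8\pi''(w_i)\le16\lambda_i/w_i\le16/w_i$. Therefore

$$\pi(w_i+\delta_i)\le\pi(w_i)-\lambda_i\delta_i+8\delta_i^2/w_i\quad\text{if }|\delta_i|\le w_i/2 .$$

When all coordinates of $\delta$ satisfy this restriction, (3.5) follows from $\Psi(x,w+\delta)\ge\Psi(z,w)$.

For a general $\delta$ let $I'=\{i:|\delta_i|>w_i/2\}$, and apply (3.5) with the coordinates in $I'$ replaced by zero. Restoring these coordinates changes each of the maximum and the linear sum by at most

$$\sum_{i\in I'}|\delta_i|\le2\sum_{i\in I'}\delta_i^2/w_i .$$

This proves (3.5).

Apply (3.5) with $\delta_i+(b_i,x-z)$ in place of $\delta_i$, and use

$$(\delta_i+(b_i,x-z))^2\le2\delta_i^2+2|b_i|^2|x-z|^2 .$$

This gives (3.4). Finally, (3.4) with $\delta_i=-g_i(x)$ shows that the function

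$$\sum_i\lambda_ig_i(x)+16\sum_ig_i(x)^2/w_i-\gamma|x-z|^2$$

is nonnegative on $D$. It vanishes at $z$, as do all the $g_i$. The last two assertions follow from the first and second order necessary conditions for its minimum at $z$. ∎

Let $t=(t_1,\dots,t_m)$ have positive coordinates. We call vectors $a_1,\dots,a_m\in R^n$ *$t$-independent* if

$$\Big|\sum_i\beta_ia_i\Big|^2\ge\sum_it_i^2\beta_i^2\quad\text{whenever }\sum_i\beta_i=0 .$$

This property implies affine independence and is preserved by a common translation of the vectors.

**LEMMA 3.2.** *Let $m\le n+1$ and $a_1,\dots,a_m\in R^n$.*

(a) *There are $b_i\in R^n$ with $|b_i|\le t_i$ such that the vectors $a_i+b_i$ are $t$-independent.*

(b) *If the $a_i$ are $t$-independent and $\eta\in R^m$, then there is $d\in R^n$ such that $|d|^2\le\sum_i\eta_i^2/t_i^2$ and $(a_i,d)+\eta_i$ does not depend on $i$.*

*Proof.* (a) Let $E=\{v\in R^m:\sum v_i/t_i=0\}$, and define $P:E\to R^n$ by $Pv=\sum v_ia_i/t_i$. Since $\dim E\le n$, the singular value decomposition gives an orthonormal basis $\{v^l\}$ of $E$ and orthonormal vectors $y^l\in R^n$ with $Pv^l=\sigma_ly^l$, $\sigma_l\ge0$. Define $U:R^m\to R^n$ by $Uv^l=y^l$ and $U=0$ on $E^\perp$. Then $\|U\|\le1$ and $|(P+U)v|\ge|v|$ on $E$. Let $b_i$ be $t_i$ times the $i$th column of $U$. The assertion follows by taking $v_i=t_i\beta_i$.

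(b) For $\sum\beta_i=0$, the rule $\sum\beta_ia_i\mapsto-\sum\beta_i\eta_i$ defines a linear functional on a subspace of $R^n$. By the Cauchy–Schwarz inequality its norm is at most $(\sum\eta_i^2/t_i^2)^{1/2}$. Take for $d$ the vector of that subspace which represents it. ∎

**LEMMA 3.3.** *For $\Lambda\ge1$ and $\kappa\in(0,1]$ there is $c=c(m,\Lambda,\kappa)>0$ with the following property. Let $s\in(0,1]$, and let $D$ be a closed ball containing $B(z,1/2)$. Let $g_1,\dots,g_m$ vanish at $z$ and have $\Lambda$-Lipschitz gradients on $D$. Suppose that the vectors $a_i=\nabla g_i(z)$ are $t$-independent, that $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$, and that for some $\tau$*

$$\kappa s^{3/2}\le\tau\le s,\qquad t_i\ge\tau,\qquad\lambda_it_i\ge\kappa s^2\quad(i\in N). \tag{3.6}$$

*Suppose also that for all $x\in D$ and $\delta\in R^m$*

$$\max_i\{g_i(x)+\delta_i\}\ge\sum_i\lambda_i\delta_i-\sum_i\delta_i^2/t_i^2+s|x-z|^2. \tag{3.7}$$

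*If $h$ is of class $C^1$ and $\|h-g\|_{1,D}\le cs^2\tau$, then* (R1) *and* (R2) *hold for $h$, with $I=N$, at every point of minimum of $\hat h$ on $D$.*

*Proof.* We may assume that $z=0$. Put

$$e=h-g,\qquad\bar e=\sum_i\lambda_ie_i(0),\qquad\epsilon=cs^2,\qquad\rho=\epsilon\tau\le s\epsilon .$$

The letter $C$ denotes constants depending only on $m$ and $\Lambda$. The test points used below have norm at most $Cc$, so they are interior to $D$ when $c$ is small. Let $x$ be a point of minimum of $\hat h$ on $D$.

We first bound the minimum value. Lemma 3.2(b) with $\eta=e(0)$ gives a vector $d_0$ such that $|d_0|\le m^{1/2}\epsilon$ and $(a_i,d_0)+e_i(0)$ does not depend on $i$. Averaging with the weights $\lambda_i$ shows that this common value is $\bar e$. Hence

$$\hat h(x)\le\hat h(d_0)\le\bar e+\rho|d_0|+\Lambda|d_0|^2/2\le\bar e+C\epsilon^2 .$$

It follows that $g_i(x)+e_i(0)\le\bar e+C\epsilon^2+\rho|x|$ for all $i$. By (3.7) with $\delta=e(0)$ we get $s|x|^2\le C\epsilon^2+\rho|x|$. Since $\rho|x|\le s|x|^2/2+\epsilon^2/2$, we conclude that $s|x|^2\le C\epsilon^2$, and so

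$$|x|\le Ccs^{3/2},\qquad g_i(x)+e_i(0)\le\bar e+C\epsilon^2\quad(i\in N). \tag{3.8}$$

For small $c$, relations (3.6) and (3.8) give

$$|\nabla h_i(x)-a_i|\le\rho+\Lambda|x|\le\tau/(2m^{1/2}).$$

Therefore the vectors $\nabla h_i(x)$ are $(t/2)$-independent, which proves (R2).

Since $x$ is interior to $D$, there is a multiplier $\mu$ of $h$ at $x$. Suppose that $\mu_j=0$ for some $j$. Put $\eta_j=\epsilon t_j$ and $\eta_i=0$ for $i\ne j$. By Lemma 3.2(b) there is $d$ such that $|d|\le2\epsilon$ and $(\nabla h_i(x),d)+\eta_i$ does not depend on $i$. Averaging with the weights $\mu_i$ shows that this common value is zero. By (3.8), for every $i$,

$$g_i(x+d)+\eta_i+e_i(0)\le g_i(x)+e_i(0)+\rho|d|+\Lambda|d|^2/2\le\bar e+C\epsilon^2 .$$

On the other hand, (3.7) at $x+d$ with $\delta=\eta+e(0)$ shows that the maximum of the left-hand sides is at least

$$\bar e+\epsilon\lambda_jt_j-2(m+1)\epsilon^2 .$$

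Thus $\kappa s^2\le\lambda_jt_j\le C\epsilon=Ccs^2$, which is false for small $c$. Hence all $\mu_j$ are positive, and by (1.1) all indices are active. ∎

We shall also use the following elementary bound:

$$\alpha+(\beta,x)+\gamma|x|^2\ge-(C+C^2/4)s\quad\text{if }|\alpha|,|\beta|\le Cs\text{ and }\gamma\ge s>0. \tag{3.9}$$

## 4. Proof of Theorem 1.1

Call a problem *good* if it is $I$-regular, has a unique minimizer, and satisfies (1.2) when $k\ge2$. We show that good problems are strongly dense in $\mathscr M_I$, and then that (i) and (ii) hold near each of them. Note that for an $I$-regular problem the multiplier is unique if $|I|\le n+1$, and the subspace in (1.2) is $\{0\}$ if $|I|\ge n+1$.

Let $f\in\mathscr M_I$. After a translation and the subtraction of a constant from $f$ and $\phi$, we may assume that $0$ is a minimizer, $\hat f(0)=0$ and $A(f,0)=I$. Choose $\varrho\in(0,1]$ such that $\max_{i\in I}f_i=\hat f$ on $D=B(0,\varrho)$. Fix $\epsilon>0$ and put

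$$u_l(x)=f_l(x)+\epsilon|x|^2,\qquad l\in N .$$

Apply Lemma 3.1 to the functions $u_i$, $i\in I$, with $s\in(0,1]$. Then

$$\Psi(z,w)\le\Psi(0,(s^2,\dots,s^2))\le(m+1)s^2. \tag{4.1}$$

Thus $\max w_i-m(\max w_i)^{1/2}$ is bounded above independently of $s$, and so is $\max w_i$. Using (4.1) again, we obtain

$$\epsilon|z|^2\le\max_{i\in I}u_i(z)\le(m+1)s^2+s^{3/2}\sum_{i\in I}w_i^{1/2}\to0\quad\text{as }s\to0 .$$

We can therefore fix $s$ so that

$$|z|<\varrho,\qquad|u_i(z)|<\epsilon\varrho^2/2\ \ (i\in I),\qquad u_j(z)<0\ \ (j\notin I). \tag{4.2}$$

Choose $b_i$, $i\in I$, such that $|b_i|\le\epsilon\varrho/2$, $16\sum|b_i|^2/w_i\le\epsilon$, and the vectors $\nabla u_i(z)+b_i$ have the independence property in (R2). This is possible because that property fails only on a proper algebraic subset of $(R^n)^I$. Define $g_i$ for $i\in I$ by (3.3) with $\gamma=\epsilon$, and put $g_j(x)=u_j(x)+2\epsilon|x-z|^2$ for $j\notin I$.

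Then $\hat g(z)=0$ and $A(g,z)=I$. By (3.4), $\hat g(x)\ge\epsilon|x-z|^2$ on $D$. For every $x\in R^n$ we have

$$(b_i-\bar b,x-z)+2\epsilon|x-z|^2\ge-\epsilon\varrho^2/8 .$$

Together with (4.2) this gives $\hat g\ge\hat u-5\epsilon\varrho^2/8>0$ outside $D$. Hence $z$ is the unique minimizer of $g$. By Lemma 3.1 and the choice of the $b_i$, conditions (R1) and (R2) hold at $z$, and so does (1.2) if $k\ge2$.

It remains to place this problem in $\mathscr M$. Each difference $g_l-f_l$ has the form $\alpha_l+(\beta_l,x)+3\epsilon|x|^2$ with $|\alpha_l|,|\beta_l|\le5\epsilon$. By (3.9) the polynomials $q_l=g_l-f_l+12\epsilon$ are nonnegative. Fix, independently of $\epsilon$, a number $T\ge1$ with $\phi>1$ outside $B(0,T)$, and a smooth compactly supported function $\chi\ge0$ equal to $1$ on $B(0,T)$. Put

$$\tilde g_l=f_l+q_l\ \ (l\in J),\qquad\tilde g_l=f_l+\chi q_l\ \ (l\notin J).$$

Then $\tilde g\in\mathscr M$. On $B(0,T)$ we have $\tilde g_l=g_l+12\epsilon$, and outside this ball $\max_l\tilde g_l>1$. So $\tilde g$ is good when $12\epsilon<1$. Moreover $\tilde g\to f$ strongly as $\epsilon\to0$, which proves density.

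Now let $g\in\mathscr M$ be good. Let $z$ be its minimizer, let $\lambda$ be a multiplier which is positive on $I$, and put $a_i=\nabla g_i(z)$. Set $\mathscr X=\mathscr M$ if $|I|\le n+1$, and $\mathscr X=\mathscr M_I$ otherwise. Let $h^\nu\in\mathscr X$ converge weakly to $g$. We show that $h^\nu$ satisfies (i) and (ii) for all large $\nu$.

By (2.1), every sequence of minimizers $z_\nu$ of $h^\nu$ converges to $z$. Hence for large $\nu$ all active sets at minimizers of $h^\nu$ are contained in $I$, and (R2) holds at these minimizers.

Suppose that $|I|\le n+1$. Any multipliers $\mu^\nu$ at any minimizers $z_\nu$ converge to $\lambda$, since $\lambda$ is the only multiplier of $g$ at $z$. They are therefore eventually positive on $I$, and (R1) holds at all minimizers of $h^\nu$.

Suppose that $|I|>n+1$. Choose minimizers $z_\nu$ with $A(h^\nu,z_\nu)=I$. The origin is interior to the convex hull of the $a_i$, $i\in I$. For large $\nu$ it is also interior to the convex hull of the vectors $\nabla h_i^\nu(z_\nu)$, $i\in I$. So (R1) holds at $z_\nu$, and (i) will follow from uniqueness.

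To prove uniqueness, assume that $k\ge2$ or $|I|\ge n+1$, and that along a subsequence $h^\nu$ has a minimizer $z'_\nu\ne z_\nu$. We may assume that $(z_\nu'-z_\nu)/|z_\nu'-z_\nu|\to d$. Since

$$h_i^\nu(z'_\nu)\le h^\nu_i(z_\nu),\qquad i\in I, \tag{4.3}$$

we have $(a_i,d)\le0$ for $i\in I$. As $\lambda$ is positive on $I$, all these products vanish. If $|I|\ge n+1$, the $a_i$ span $R^n$, which contradicts $|d|=1$. Otherwise $k\ge2$. The function $\sum\mu_i^\nu h_i^\nu$ has zero gradient at $z_\nu$, so (4.3) and Taylor's formula give $\sum\lambda_i(\nabla^2g_i(z)d,d)\le0$. This contradicts (1.2).

Finally, let $k\ge 2$ and $|I|\le n$. If unit vectors $d_\nu$ violated (1.2) for infinitely many $h^\nu$, a cluster point of $\{d_\nu\}$ would violate (1.2) for $g$.

Let $\mathscr U_I$ be the weak interior, relative to $\mathscr X$, of the set of problems satisfying (i) and (ii). It is contained in $\mathscr M_I$ and contains every good problem. This completes the proof of Theorem 1.1. ∎

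## 5. Proof of Theorem 1.2

We may assume that $\bar x=0$ and $f_i(0)=0$ for all $i$, so that $\hat f\ge0$. In this section $C$ and $c$ denote positive constants depending only on $m$ and $L$. The parameter $s>0$ is small in terms of $m$ and $L$. In each case we construct $g$ such that

$$g_i-f_i=\alpha_i+(\beta_i,x)+\gamma|x|^2,\qquad|\alpha_i|,|\beta_i|\le Cs,\quad s\le\gamma\le(L+3)s, \tag{5.1}$$

and such that the following property holds.

(P) If $h$ is of class $C^1$, $h_i$ is convex for $i\in J$, and $\|h-g\|_{1,D}\le cs^p$, then (R1) and (R2) hold with $I=N$ at every point of minimum of $\hat h$ on $R^n$ which lies in $D$.

This is sufficient. By (3.9), adding one constant of size $Cs$ to all the polynomials (5.1) makes them nonnegative. Call the results $q_i$, and take $s=r/C$ with $C$ so large that their coefficients are at most $r$. Then $f+q\in\mathscr M$. If $h\in\mathscr M$ and $\|h-f-q\|_{1,D}\le cs^p$, then $\hat h(0)<1$, so all minimizers of $h$ lie in $D$. Property (P), applied after subtracting the added constant, shows that $h$ is $N$-regular.

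By (5.1), the gradients of the $g_i$ will be $\Lambda$-Lipschitz on $D$ with $\Lambda=3L+6$.

*The case $p=7/2$.* Put $\bar f=m^{-1}\sum f_i$ and

$$u_i(x)=f_i(x)-s(\nabla\bar f(0),x)+(L+1)s|x|^2 .$$

The Lipschitz condition gives $u_i\ge f_i-s\bar f+s|x|^2$ on $D$. Consequently

$$(1-s)\max_iu_i(x)+\frac sm\sum_iu_i(x)\ge(1-s)\hat f(x)+s|x|^2\ge s|x|^2,\quad x\in D. \tag{5.2}$$

Apply Lemma 3.1 with $I=N$, and let $v$ be the common value of $u_i(z)+w_i$. Since $v\ge\max_iu_i(z)$ and $v=m^{-1}\sum(u_i(z)+w_i)$, inequality (5.2) gives

$$v\ge s|z|^2+\frac sm\sum_iw_i .$$

As in (4.1), $\Psi(z,w)\le(m+1)s^2$. Also $s^{3/2}w_i^{1/2}\le sw_i/(2m)+ms^2/2$. These three inequalities yield

$$s|z|^2+\frac s{2m}\sum_iw_i\le(m+1+m^2/2)s^2 .$$

From $\lambda_i\le1$ and (3.2) we get $w_i\ge s^2$. From $\Psi(z,w)\le\Psi(0,w)$ we get $v\le\max_iw_i$. Altogether,

$$|z|^2\le Cs,\qquad s^2\le w_i\le Cs,\qquad|u_i(z)|\le Cs,\qquad\lambda_iw_i^{1/2}\ge s^{3/2}/2. \tag{5.3}$$

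In particular $B(z,1/2)\subset D$ for small $s$. Set

$$t_i=\Big(\frac{sw_i}{16m}\Big)^{1/2},\qquad\kappa=\frac1{8m^{1/2}},\qquad\tau=\kappa s^{3/2}.$$

Then (3.6) follows from (5.3). By Lemma 3.2(a) there are $b_i$ with $|b_i|\le t_i\le Cs$ such that the vectors $\nabla u_i(z)+b_i$ are $t$-independent. Since $16\sum|b_i|^2/w_i\le s$, we may define $g$ by (3.3), with the parameter $\gamma$ of Lemma 3.1 equal to $s$.

Relation (5.1) follows from (5.3). Inequality (3.4) implies (3.7), because $16/w_i\le1/t_i^2$. Lemma 3.1 also gives $\sum\lambda_i\nabla g_i(z)=0$. Hence Lemma 3.3 applies and proves (P) with $p=7/2$.

*The case $J=N$, $m\ge3$.* Let $\lambda^0$ be a multiplier of $f$ at $0$. Put

$$\lambda_i=(1-s)\lambda^0_i+s/m,\qquad t_i=\tau=s,\qquad\kappa=1/m .$$

Then (3.6) holds. Choose $b_i$ with $|b_i|\le s$ such that the vectors $\nabla f_i(0)+b_i$ are $t$-independent. The vector $a=\sum\lambda_i(\nabla f_i(0)+b_i)$ satisfies $|a|\le(L+1)s$. Define

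$$g_i(x)=f_i(x)+(b_i-a,x)+s|x|^2. \tag{5.4}$$

Then (5.1) holds. The function $\sum\lambda_ig_i-s|x|^2$ is convex and vanishes at $0$ together with its gradient, so it is nonnegative. This implies (3.7) with $z=0$. Lemma 3.3 proves (P) with $p=3$.

*The case $J=N$, $m=2$.* Let $\lambda^0$ be as above, and put $d=\nabla f_1(0)-\nabla f_2(0)$ and $\sigma=|d|+s$. Choose $b_1$ with $|b_1|=s$ and $|d+b_1|=\sigma$, and put $b_2=0$. Set

$$\lambda_i=(1-s/\sigma)\lambda_i^0+s/(2\sigma).$$

The vector

$$a=\sum_i\lambda_i(\nabla f_i(0)+b_i)=\lambda_1b_1+(\lambda_1-\lambda_1^0)d$$

satisfies $|a|\le2s$. Define $g$ by (5.4). As before, (5.1) holds and $\hat g\ge0$. Moreover

$$|\nabla g_1(0)|=\lambda_2\sigma\ge s/2,\qquad|\nabla g_2(0)|=\lambda_1\sigma\ge s/2 .$$

A step of length $s/(2\Lambda)$ from $0$ against the gradient shows that $\min_Dg_i\le-s^2/(8\Lambda)$ for $i=1,2$.

Let $h_1,h_2$ be convex and $\|h-g\|_{1,D}\le\rho=s^2/(17\Lambda)$. Then $\inf h_i<-\rho\le\min_D\hat h$. By convexity, no active component can have zero gradient at a minimizer of $h$ in $D$. It follows from (1.1) that both coordinates of any multiplier there are positive, and that the two gradients are nonzero and oppositely directed. This proves (P) with $p=2$ and completes the proof of Theorem 1.2. ∎

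## 6. Proof of Theorem 1.3

Write the points of $R^n$ as $Z=(x,y)$ with $x\in R^{n-1}$ and $y\in R^1$, and let $D=B(0,3)$. In each example $f_i(0)=0$ for all $i$, $\hat f\ge\phi\ge0$, and $\phi>1$ outside $D$.

Let $g=f+e\in\mathscr M$ with $\|e\|_{2,D}\le r$, and let $g'=g+(0,\rho,0,\dots,0)$ with $0<\rho\le r$. Suppose that $g$ and $g'$ have minimizers $Z$ and $Z'$ at which all indices are active. For small $r$ both points lie in $D$. Let $\mu,\mu'$ be multipliers at these points, and put

$$\Delta=Z'-Z=(\Delta x,\Delta y).$$

It suffices to prove that $\rho\le C'r^p$ for small $r$, with $C'$ independent of $r$, $g$ and $\rho$. The theorem then holds with $C=2C'$.

*Case* (c). Let $f_1=f_2=\phi=|Z|^2$. By (1.1), $|Z|,|Z'|\le r/2$. The function $e_2-e_1$ equals $0$ at $Z$ and $-\rho$ at $Z'$. Hence $\rho\le2r|\Delta|\le2r^2$.

*Case* (b). Let $f_1=\phi=|Z|^2$, and let $f_j=|Z|^2+y$ for $j\ge2$. From $g_1(Z)=g_3(Z)$ we get $|y|\le2r$. The $y$-component of (1.1) then gives $\sum_{j\ge2}\mu_j\le5r$. The $x$-component gives

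$$2x+\nabla_xe_1(Z)=\sum_{j\ge2}\mu_j\nabla_x(e_1-e_j)(Z)=O(r^2).$$

The same holds at $Z'$, so $|\Delta x|=O(r^2+r|\Delta|)$. Since $g_1=g_3$ at both points, $|\Delta y|\le2r|\Delta|$. Thus $|\Delta|=O(r^2)$. The function $e_2-e_3$ equals $0$ at $Z$ and $-\rho$ at $Z'$, so $\rho\le2r|\Delta|=O(r^3)$.

*Case* (a). Let $\omega$ be a smooth nondecreasing unbounded function with $\omega=0$ on $(-\infty,1]$ and $\omega(4)>1$. Put $\phi(Z)=\omega(|x|^2)+\omega(y^2)$. Fix nonnegative $C^\infty$ functions $P_0,\zeta$ on $R^1$ and $\chi$ on $R^n$ such that:

- $P_0$ is supported in $[-3/4,3/4]$, and $P_0(\eta)=1+\eta$ for $|\eta|\le1/2$;
- $\zeta$ is supported in $[-1/4,1/4]$, and $\zeta(0)=1$;
- $\chi$ is supported in the open unit ball, and $\chi=1$ on $B(0,1/2)$.

Put

$$P_1(\eta)=P_0(\eta)-\zeta(\eta+2),\qquad P_2(\eta)=P_0(\eta)-\zeta(\eta+1),\qquad\theta(\xi)=1-\exp(-|\xi|^2).$$

Let $K$ be a large constant, to be fixed below, and let $r$ be small in terms of $K$. The constants in the symbols $O(\cdot)$ depend on neither $K$ nor $r$. Set

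$$R=Kr,\qquad\Gamma=KR^{3/2},\qquad\xi=x/R,\qquad\eta=y/R ,$$

and define

$$\begin{aligned}
f_1&=R^2\theta(\xi)P_1(\eta)+\phi,\\
f_2&=R^2\theta(\xi)P_2(\eta)+\phi+\Gamma x_1\chi(\xi,\eta),\\
f_3&=y+Rx_1,\qquad f_4=\dots=f_m=y .
\end{aligned}$$

We have $f_1\ge\phi$ for $\eta\ge-3/2$ and $f_2\ge\phi$ for $\eta\le-3/2$, so $f\in\mathscr M$. Since $\Gamma/r\to0$ as $r\to0$, the first and second derivatives of $f$ on $D$ are bounded independently of $r$. Hence $(f,0,3)$ is $L$-admissible for a fixed $L$.

We first locate $Z$. The value $v=\hat g(Z)$ satisfies $|v|\le2r$, and $g_m(Z)=v$ gives $|y|\le4r$. Therefore

$$\partial_yg_i(Z)\ge R\theta(\xi)-2r\quad(i=1,2),\qquad\partial_yg_j(Z)\ge1/2\quad(j\ge3).$$

The $y$-component of (1.1) now implies that

$$\sum_{j\ge3}\mu_j\le4r,\qquad\theta(\xi)\le2/K. \tag{6.1}$$

The same argument applies to $g'$, $Z'$ and $\mu'$. Thus, for large $K$, both points lie in the convex set

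$$\Omega=\{(x,y):|\xi|^2\le4/K,\ |\eta|\le4/K\}\subset B(0,R/2).$$

On this set

$$f_1=R^2\theta(\xi)(1+\eta)\ge0,\qquad f_2=f_1+\Gamma x_1. \tag{6.2}$$

In particular,

$$v=g_l(Z)\ge e_l(0)-2rR,\qquad l=1,2. \tag{6.3}$$

Next we show that the vectors $b_l=\nabla_xe_l(0)$ satisfy

$$|b_1|,\ |b_2|<R^{3/2}. \tag{6.4}$$

Suppose not. Choose $i\in\{1,2\}$ for which $|b_i|$ is largest, and put $\ell=R^2/(4|b_i|)$. Since $R^{3/2}\le|b_i|\le r$, we have $R\le\ell\le R^{1/2}/4$. Consider the point

$$Z^*=(x^*,-iR),\qquad x^*=-\ell b_i/|b_i| .$$

By construction,

$$f_i(Z^*)=0,\quad(b_i,x^*)=-R^2/4,\qquad f_{3-i}(Z^*)\le-R^2/2,\quad(b_{3-i},x^*)\le R^2/4 .$$

Taylor's formula gives $e_l(Z^*)\le e_l(0)+(b_l,x^*)+3rR$. For $K>20$ it follows from (6.3) that

$$g_l(Z^*)\le e_l(0)-R^2/4+3rR<v,\qquad l=1,2 .$$

For $j\ge3$ we have $g_j(Z^*)\le-R+R\ell+r<-2r\le v$. So $\hat g(Z^*)<v$, which is impossible. This proves (6.4).

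Put $a=(\Gamma,0,\dots,0)+b_2-b_1\in R^{n-1}$. By (6.4) and (6.2),

$$|a-(\Gamma,0,\dots,0)|\le2\Gamma/K, \tag{6.5}$$

$$\nabla_x(g_2-g_1)=a+O(rR),\qquad|\partial_y(g_2-g_1)|\le2r\quad\text{on }\Omega. \tag{6.6}$$

We now estimate $\Delta$. The functions $g_3-g_m$ and $g_m-g_1$ vanish at both $Z$ and $Z'$, and $|\nabla f_1|=O(R)$ on $\Omega$. Hence

$$|\Delta x_1|\le2|\Delta|/K,\qquad|\Delta y|=O(R|\Delta|). \tag{6.7}$$

By (6.5) and (6.7), the component of $\Delta x$ along $a$ is $O(|\Delta|/K)$.

For $j\ge3$ we have $|\nabla_x(g_j-g_1)|=O(R)$ on $\Omega$. The $x$-component of (1.1), together with (6.1) and (6.6), therefore gives

$$\nabla_xg_1(Z)=-\mu_2a+O(rR),\qquad\nabla_xg_1(Z')=-\mu_2'a+O(rR).$$

By (6.2), on $\Omega$ we have $\nabla^2_{xx}g_1=2\,\mathrm{Id}+O(K^{-1/2})$ and $\partial_y\nabla_xg_1=O(K^{-1/2})$. Subtracting the two displayed relations, we obtain

$$2\Delta x=(\mu_2-\mu_2')a+O(rR+K^{-1/2}|\Delta|).$$

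Thus the component of $\Delta x$ orthogonal to $a$ is $O(rR+K^{-1/2}|\Delta|)$. Combining the estimates for the two components with (6.7), we find that $|\Delta|=O(rR+K^{-1/2}|\Delta|)$. Fix $K$ so large that the last term can be absorbed in the left-hand side. Then $|\Delta|=O(rR)$.

Finally, $g_2-g_1$ equals $0$ at $Z$ and $-\rho$ at $Z'$. By (6.5)–(6.7),

$$\rho\le(|a|+O(rR))|\Delta x|+2r|\Delta y|=O(\Gamma rR)=O(K^{7/2}r^{7/2}).$$

This completes the proof of Theorem 1.3. ∎
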